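# A Short Proof of the Facet Theorems for Single Module and Multi-Module Capacitated Lot-Sizing without Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal gave sufficient conditions for the mixed and $n$-mixed $(k,l,S,I)$ inequalities to define facets for single module and multi-module capacitated lot-sizing without backlogging. We prove both results by one short argument, which also weakens his conditions. The argument applies when the remainders defining the inequality are distinct and its last period has positive demand. Without these two assumptions the original statements can fail. We determine exactly when they do, and show that our argument covers every case in which they are true. For a single module, we obtain necessary and sufficient facet conditions.

*Keywords.* lot-sizing; multi-module capacities; mixing; facets; mixed integer programming

## 1. Introduction

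Many cutting planes for capacitated lot-sizing are obtained by aggregating flow equations and applying an inequality known for a simple mixed integer set. Validity is then automatic. The facet property is not, because aggregation forgets when production takes place. This paper gives a short way to establish the facet property for inequalities obtained by mixing.

### 1.1 Literature review and contributions of this paper

Consider periods $1,\dots,m$ with demands $d_p\ge0$, and $n$ types of capacity modules with positive sizes $\alpha=(\alpha_1,\dots,\alpha_n)$. The feasible set of multi-module lot-sizing without backlogging (MMLS-WB) is

$$X:=\{(z,x,s)\in\mathbb Z_+^{m\times n}\times\mathbb R_+^m\times\mathbb R_+^{m+1}:\ s_{p-1}+x_p=d_p+s_p,\ \ x_p\le\alpha\cdot z_p,\ \ p=1,\dots,m\}.$$

The vector $z_p$ counts the modules installed in period $p$, $x_p$ is the production, and $s_p$ is the closing stock. The case $n=1$ is the single module problem (SMLS-WB).

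The $(k,l,S,I)$ inequalities for $n=1$ are due to Pochet and Wolsey [4], and the mixing procedure that yields them is due to Günlük and Pochet [2]. Sanjeevi and Kianfar [5] extended both to several modules, building on the $n$-step mixed integer rounding (MIR) inequalities of Kianfar and Fathi [3]. More recently, Yu and Küçükyavuz [6] derived the convex hull of the mixing set from discrete convexity.

The closest work is that of Bansal [1]. His Theorem 4 ($n=1$) and Theorem 6 ($n\ge2$) give facet conditions for $\operatorname{conv}(X)$ itself. They have separate proofs, which together use more than twenty families of points. We know of no other proof.

We treat all $n$ at once, using two families of points and three short steps. The only result we quote is the validity of the inequalities. Several ingredients are borrowed. The rounded vectors and the chain of tight points come from the study of MIR and mixing sets [2, 3, 5]. Their use as cumulative module counts, and the idea of moving a module between periods, appear in [1].

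The simplification comes from prescribing cumulative counts only at the periods of $I$, and installing each increment as early as possible. A single formula then gives all the stocks, and each perturbation can be checked against it.

Our main theorem assumes distinct remainders and positive demand in the last period of the inequality. These assumptions are absent from the statements in [1], but Example 2 shows that neither can simply be dropped. Corollary 2 settles all remaining cases of those statements. For $n=1$ it also supplies the necessary conditions asked for in [1, Section 5].

### 1.2 Organization of this paper

Section 2 recalls the mixed $n$-step MIR inequality. Section 3 defines the lot-sizing inequalities and contains the whole proof of the facet theorems. Section 4 treats necessity and degenerate data, and Section 5 concludes.

## 2. Necessary Background

Let $I$ be a finite nonempty set of positive integers. For numbers $b_i\ge0$, put $b_i^{(0)}:=b_i$ and

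$$f_i^t:=\lfloor b_i^{(t-1)}/\alpha_t\rfloor,\qquad b_i^{(t)}:=b_i^{(t-1)}-\alpha_tf_i^t,\qquad t=1,\dots,n.$$

Write $f_i:=(f_i^1,\dots,f_i^n)$, and call $r_i:=b_i^{(n)}<\alpha_n$ the *remainder*. As in [1, 5], we assume throughout that for each $i\in I$ we have $r_i>0$ and the $n$-step MIR conditions

$$\alpha_t\lceil b_i^{(t-1)}/\alpha_t\rceil\le\alpha_{t-1},\qquad t=2,\dots,n.$$

Since $r_i>0$, we have $\lceil b_i^{(t-1)}/\alpha_t\rceil=f_i^t+1$ for all $t$ and all $i\in I$.

List $I$ as $i_1,\dots,i_{|I|}$ in nondecreasing order of remainder. With $i_0:=0$ and $r_0:=0$, define the weights $\delta_{i_q}:=r_{i_q}-r_{i_{q-1}}$ and the affine functions

$$\phi_i(y):=c_i^0-\sum_{t=1}^nc_i^ty^t,\qquad\text{where }\ c_i^t:=\prod_{\tau=t+1}^n(f_i^\tau+1).$$

**Theorem 1** ([5]; [2] for $n=1$). *If $v\ge0$ and $y_i\in\mathbb Z_+^n$ satisfy $v+\alpha\cdot y_i\ge b_i$ for all $i\in I$, then $v\ge\sum_{i\in I}\delta_i\phi_i(y_i)$.*

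Let $e_t$ be the $t$-th unit vector, and let

$$g_{i,t}:=(f_i^1,\dots,f_i^{t-1},f_i^t+1,0,\dots,0),$$

so that $g_{i,n}=f_i+e_n$. The identities $\alpha_tf_i^t=b_i^{(t-1)}-b_i^{(t)}$ and $c_i^tf_i^t=c_i^{t-1}-c_i^t$ telescope to

$$\alpha\cdot f_i=b_i-r_i,\quad \phi_i(f_i)=1,\qquad \alpha\cdot g_{i,t}=b_i-b_i^{(t)}+\alpha_t>b_i,\quad \phi_i(g_{i,t})=0.\tag{1}$$

## 3. Single Module and Multi-Module Lot-Sizing without Backlogging

### 3.1 Valid Inequalities for SMLS-WB and MMLS-WB

Write $d(a,b):=d_a+\dots+d_b$, which is $0$ if $a>b$. Fix $1\le k\le l\le m$, a set $S\subseteq\{k,\dots,l\}$ containing $k$, and a nonempty set $I\subseteq S$. For $i\in S$, let $m_i$ be the next element of $S$, or $l+1$ if there is none. Apply the notation of Section 2 to $b_i:=d(k,m_i-1)$.

Let $u:=\max I$. The inequalities of [1] involve no period after $m_u-1$. We therefore truncate $S$ and **assume that $l=m_u-1$**. Define

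$$T:=\{k,\dots,l\}\setminus S,\qquad v:=s_{k-1}+\sum_{p\in T}x_p,\qquad Y_i:=\sum_{w\in S,\ w\le i}z_w.$$

Every point of $X$ satisfies

$$d(k,p)\ \le\ s_{k-1}+\sum_{q=k}^px_q\ \le\ v+\sum_{w\in S,\ w\le p}\alpha\cdot z_w,\qquad k-1\le p\le l.\tag{2}$$

Taking $p=m_i-1$ gives $v+\alpha\cdot Y_i\ge b_i$. By Theorem 1, the inequality

$$v\ \ge\ \sum_{i\in I}\delta_i\,\phi_i(Y_i)\tag{3}$$

is valid for $X$. It is inequality (20) of [1] when $n=1$, and inequality (55) of [1] in general. Let $\Gamma$ be the set of points of $X$ at which it is tight. We call (3) *nondegenerate* if the remainders $r_i$, $i\in I$, are distinct and $d_l>0$.

**Example 1.** Let $n=1$, $\alpha_1=5$, $d=(2,4,2)$, $k=1$, $l=3$, $S=\{1,2,3\}$ and $I=\{1,3\}$. Then $b=(2,6,8)$, $r_1=2$ and $r_3=3$, so (3) reads

$$s_0\ge2(1-z_1)+(2-z_1-z_2-z_3).$$

### 3.2 Facets for SMLS-WB and MMLS-WB

The flow equations determine all stocks from $(z,x,s_{k-1})$, and $X$ is full-dimensional in these coordinates. Indeed, the point with $z=0$, $x=0$ and $s_{k-1}$ large is feasible. It stays feasible if we add $1$ to $s_{k-1}$, add $1$ to any $z_p^t$, or add $(1,\alpha_1)$ to any pair $(z_p^1,x_p)$. Hence (3) defines a facet if and only if every affine equation in these coordinates that holds on $\Gamma$ is a multiple of the equality form of (3).

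We use the following conditions.

* **(C1)** $n=1$, and for each $i\in I$ there is $j\in I\cup\{0\}$ with $j<i$, $r_j<r_i$ and $r_j+\alpha_1f_i^1\ge d(k,i-1)$.
* **(C2)** $n\ge2$, $\alpha_1f_i^1\ge d(k,i-1)$ for each $i\in I$, and $f_i^t<f_{i'}^t$ for all $t$ and all $i<i'$ in $I$.

For $i\in I$, let $i^-$ be the largest element of $I\cup\{0\}$ below $i$, and put $m_0:=k$. The *blocks* $P_i:=\{m_{i^-},\dots,m_i-1\}$ partition $\{k,\dots,l\}$. The first period of $P_i$ belongs to $S$, and $i=\max(S\cap P_i)$.

A *plan* consists of a number $\rho\ge0$ and vectors $y_i\in\mathbb Z^n$, $i\in I$, such that, with $y_0:=0$,

$$y_i\ge y_{i^-}\qquad\text{and}\qquad\Delta_i:=\rho+\alpha\cdot y_i-b_i\ge0.$$

The *point* of a plan is defined as follows.

* Set $s_{k-1}=\rho$.
* In the first period of each block $P_i$, install the modules $y_i-y_{i^-}$ and produce at full capacity.
* In each period $p>l$, produce $d_p$ using $\lceil d_p/\alpha_1\rceil$ modules of type 1.
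* In all other periods, install and produce nothing.

This point has $v=\rho$ and $Y_i=y_i$. It belongs to $X$, because its stocks satisfy

$$s_p\ge\rho\ \ (p<k),\qquad s_p=\Delta_i+d(p+1,m_i-1)\ \ (p\in P_i),\qquad s_p=\Delta_u\ \ (p>l).\tag{4}$$

**Lemma 1.** *Suppose that the remainders are distinct and that (C1) or (C2) holds. For $j\in I\cup\{0\}$ and $1\le t\le n$, the following are plans whose points lie in $\Gamma$:*

$$\mathcal A_j:\ \ \rho=r_j,\ \ y_i=\begin{cases}f_i&\text{if }r_i\le r_j,\\ g_{i,n}&\text{if }r_i>r_j;\end{cases}\qquad\quad \mathcal B_{j,t}:\ \ \rho=0,\ \ y_i=\begin{cases}g_{i,t}&\text{if }i\le j,\\ g_{i,n}&\text{if }i>j.\end{cases}$$

*In these plans every $\Delta_i$ is positive, except that $\Delta_j=0$ in $\mathcal A_j$ for $j\in I$.*

*Proof.* Tightness and the claims on $\Delta_i$ follow from (1) and $\sum_{i:\,r_i\le r_j}\delta_i=r_j$. It remains to check that $y_i$ is nondecreasing in $i$.

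If $n=1$, then $\mathcal B_{j,1}=\mathcal A_0$, and in $\mathcal A_j$ we have $y_i=\lceil(b_i-r_j)/\alpha_1\rceil$, which is nondecreasing. If (C2) holds and $i<i'$, then $f_i$ and $g_{i,t}$ are both at most $f_{i'}\le g_{i',n}$, and also $g_{i,t}\le g_{i',t}$. These comparisons cover all cases. $\square$

**Theorem 2.** *A nondegenerate inequality (3) that satisfies (C1) or (C2) defines a facet of $\operatorname{conv}(X)$.*

*Proof.* Take an affine equation in $(z,x,s_{k-1})$ that holds on $\Gamma$. Subtract a multiple of the equality form of (3) to remove $s_{k-1}$. The result says that some linear form

$$L=\sum_{p=1}^m(\mu_px_p+\pi_p\cdot z_p)$$

is constant on the nonempty set $\Gamma$. We must show that $L=0$. Below, $\varepsilon>0$ is sufficiently small.

*Step 1: periods outside $S$.* Let $p\notin S$. Adding any module in period $p$ keeps a point in $\Gamma$, so $\pi_p=0$.

At the point of $\mathcal A_u$, the stocks $s_0,\dots,s_{l-1}$ are positive, by (4), Lemma 1 and $d_l>0$. Add a module in period $p$ and raise $x_p$ by $\varepsilon$. If $p\le l$, lower $s_0,\dots,s_{p-1}$ by $\varepsilon$. If $p>l$, raise $s_p,\dots,s_m$ by $\varepsilon$. The new point is feasible and has the same $v$ and $Y$, so it lies in $\Gamma$. Hence $\mu_p=0$.

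*Step 2: periods in $S$.* Fix $i\in I$ and a module type $t$. We claim that some plan of Lemma 1 satisfies

$$y_i-e_t\ge y_{i^-},\qquad \rho+\alpha\cdot(y_i-e_t)\ge d(k,i-1),\qquad \Delta_{i'}>0\ \text{ for all } i'\in I,\ i'\ge i.\tag{5}$$

* Under (C1), take $\mathcal A_j$ with the index $j$ given by that condition. Then $y_i-1=f_i^1$, so the second property is the inequality in (C1). The third holds because $j<i$. The first is trivial if $i^-=0$. Otherwise $b_{i^-}\le d(k,i-1)\le r_j+\alpha_1f_i^1$, so $y_{i^-}=\lceil(b_{i^-}-r_j)/\alpha_1\rceil\le f_i^1$.
* Under (C2), take $\mathcal B_{u,t}$. Then $y_i-e_t=(f_i^1,\dots,f_i^t,0,\dots,0)$, so (C2) gives the first two properties. Lemma 1 gives the third.

Now let $w\in S\cap P_i$. By the first property in (5), the point of this plan has a module of type $t$ in the first period of $P_i$. Move that module, with its output $\alpha_t$, to period $w$. The only stocks that change are the $s_p$ with $p\in P_i$ and $p<w$. They become $\rho+\alpha\cdot(y_i-e_t)-d(k,p)$, which is nonnegative by the second property, since $w\le i$. Neither $v$ nor any $Y_{i'}$, $i'\in I$, changes. So the new point lies in $\Gamma$.

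At the new point $x_w>0$, and $s_w,\dots,s_m$ are positive by (4) and the third property. Lowering all of these by $\varepsilon$ keeps the point in $\Gamma$. Thus $\mu_w=0$ for every $w\in S$.

Comparing the points before and after the move now shows that $\pi_w^t$ is the same for all $w\in S\cap P_i$. Since $\sum_{w\in S\cap P_i}z_w=Y_i-Y_{i^-}$, with $Y_0=0$, we can write

$$L=\sum_{i\in I}\gamma_i\cdot Y_i\qquad\text{for some }\gamma_i\in\mathbb R^n.$$

*Step 3: cumulative module counts.* Fix $j=i_q\in I$. The vectors $y_i$ of $\mathcal A_{i_{q-1}}$ and $\mathcal A_{i_q}$ differ only at $i=j$, by $e_n$. For $t<n$, those of $\mathcal B_{j,t}$ and $\mathcal B_{j^-,t}$ also differ only at $i=j$. Their difference is $g_{j,t}-g_{j,n}$, whose first nonzero entry is in position $t$. These $n$ differences form a triangular basis of $\mathbb R^n$, and $\gamma_j$ is orthogonal to each of them. Hence $\gamma_j=0$, and $L=0$. $\square$

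The hypotheses of Bansal's two theorems, numbered (23) and (59) in [1], are as follows. Both are preserved by the truncation of $S$ in Section 3.1.

* **(B1)** $n=1$, and whenever $w\in S$, $i\in I$, $w<i$ and $\lceil b_w/\alpha_1\rceil=\lceil b_i/\alpha_1\rceil$, we have $w\in I$.
* **(B2)** $n\ge2$, and for each $t$ the numbers $\lceil b_w^{(t-1)}/\alpha_t\rceil$ are positive and strictly increasing in $w\in S$.

**Corollary 1** (Theorems 4 and 6 of [1], nondegenerate case). *A nondegenerate inequality (3) that satisfies (B1) or (B2) defines a facet of $\operatorname{conv}(X)$.*

*Proof.* We check (C1) or (C2). Let $i\in I$, and let $w$ be its predecessor in $S$, with $b_w:=0$ if $i=k$. Then $d(k,i-1)=b_w$.

If $\lceil b_w/\alpha_1\rceil<\lceil b_i/\alpha_1\rceil$, then $b_w\le\alpha_1f_i^1$. This is the first requirement of (C2), and it is (C1) with $j=0$. Otherwise the two ceilings are equal, so we are in case (B1) and $w\in I$. Then $b_w=r_w+\alpha_1f_i^1$, and $r_w<r_i$ because $b_w\le b_i$ and the remainders are distinct. So (C1) holds with $j=w$.

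The second requirement of (C2) follows by restricting (B2) to $I$. $\square$

**Example 1** (continued). Condition (B1) fails, since $\lceil b_2/5\rceil=\lceil b_3/5\rceil$ and $2\notin I$. However, (C1) holds, with $j=0$ for $i=1$ and $j=1$ for $i=3$. The inequality therefore defines a facet, and (B1) is not necessary.

## 4. Necessary Conditions and Degenerate Inequalities

We now show that assuming nondegeneracy loses no true case of the theorems in [1]. Note that (3) does not define a facet if $x_p=0$ or $x_p=\alpha\cdot z_p$ holds throughout $\Gamma$, since neither equation involves $s_{k-1}$.

**Theorem 3.** *Suppose that the remainders are distinct and that (3) defines a facet. If $n=1$, then (C1) holds. If (C1) or (C2) holds, then $d_l>0$.*

*Proof.* Let $n=1$. At a point of $\Gamma$, write $v=a\alpha_1+\rho$ with $a\in\mathbb Z_+$ and $0\le\rho<\alpha_1$. Choose $j\in I\cup\{0\}$ with $r_j\le\rho$ and $r_j$ as large as possible. From $v+\alpha_1Y_i\ge b_i$ and integrality, we get $\phi_i(Y_i)\le a+1$ if $r_i\le\rho$, and $\phi_i(Y_i)\le a$ otherwise. Therefore

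$$v=\sum_{i\in I}\delta_i\phi_i(Y_i)\le a\max_{i\in I}r_i+r_j\le a\alpha_1+\rho=v.$$

It follows that $a=0$ and $v=r_j$. Since all weights are positive, each bound on $\phi_i(Y_i)$ is attained. Thus $(v,Y)$ agrees with $(\rho,y)$ in the formula for $\mathcal A_j$.

Fix $i\in I$. As (3) defines a facet, we may choose the point so that $x_i<\alpha_1z_i$, and then $z_i\ge1$. If $j\ge i$, the second inequality of (2) is strict for $p=m_j-1$. This gives $b_j<r_j+\alpha_1f_j^1=b_j$, a contradiction. Hence $j<i$.

Next, (2) with $p=i-1$ gives

$$d(k,i-1)\le r_j+\alpha_1(Y_i-1).$$

If $r_j<r_i$, then $Y_i-1=f_i^1$, and $j$ satisfies (C1) for $i$. If $r_j>r_i$, then $Y_i=f_i^1$, so the right side is less than $\alpha_1f_i^1$ and the index $0$ satisfies (C1) for $i$.

For the second assertion, suppose first that $l\in S$. Then $l=u$, and either condition gives $d(k,l-1)<b_u=d(k,l)$. Suppose next that $l\in T$ and $d_l=0$. Replacing $l$ by $l-1$ changes no $b_i$, so (3) stays valid without the term $x_l$. Then $x_l=0$ on $\Gamma$, a contradiction. $\square$

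For arbitrary data, let $I^+:=\{i\in I:\delta_i>0\}$ and $l^+:=m_{\max I^+}-1$.

**Corollary 2.** *Allow equal remainders and zero demands.*

1. *If $n=1$, then (3) defines a facet if and only if $T$ has no period after $l^+$, $d_{l^+}>0$, and (C1) holds with $I^+$ in place of $I$.*
2. *If (B2) holds, then (3) defines a facet if and only if $T$ has no period after $l^+$ and $d_{l^+}>0$.*

*Proof.* The remainders in $I^+$ are distinct. Passing from $I$ to $I^+$ leaves the right side of (3) unchanged, and deletes from $v$ the terms $x_p$ with $p\in T$ and $p>l^+$. The resulting inequality is valid. So any deleted term vanishes on $\Gamma$, in which case (3) does not define a facet.

If no term is deleted, the two inequalities coincide, and we apply Theorems 2 and 3 to $I^+$. For part 2, (B2) implies (C2) for $I^+$, as in the proof of Corollary 1. $\square$

In particular, every inequality that satisfies (B1) or (B2) and defines a facet is an inequality covered by Theorem 2. The next example shows that the excluded cases do occur.

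**Example 2.** In each instance below, $k=1$, $l=m$, $I=S$, and the assumptions of Section 2 hold. Each satisfies (B1) or (B2), yet by Corollary 2 none defines a facet.

* *Zero demand.* Let $\alpha=(5)$ or $\alpha=(5,2)$, with $d=(1,0)$ and $S=\{1\}$. Then (3) is $s_0+x_2\ge1-\sum_tz_1^t$, which stays valid without $x_2$.
* *Equal remainders, $n=1$.* Let $\alpha_1=5$, $d=(1,1,4)$ and $S=\{1,2,3\}$, with $I$ listed as $3,1,2$. Then (3) is $s_0\ge3-2z_1-2z_2-z_3$. Here $I^+=\{2,3\}$, and (C1) fails for $i=2$.
* *Equal remainders, $n=2$.* Let $\alpha=(5,2)$, $d=(1,3,4)$ and $S=\{1,2\}$, with $I$ listed as $1,2$. Then $f_1=(0,0)$, $f_2=(1,1)$ and $r_1=r_2=1$. So (3) is $s_0+x_3\ge1-z_1^1-z_1^2$, which stays valid without $x_3$.

## 5. Conclusion and Future Work

One argument, based on the stock formula (4), proves both facet theorems of [1] in every case in which they hold. The exceptions all involve equal remainders or a zero demand, and Corollary 2 identifies them. For a single module, the resulting conditions characterize the facet-defining mixed $(k,l,S,I)$ inequalities.

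For $n\ge2$, we have shown that (C2) is sufficient for nondegenerate inequalities, but we do not claim that it is necessary. A characterization in that case would require a description of all tight points, extending the one in the proof of Theorem 3.
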